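# Withstanding Strategic Evaluators in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In dueling bandits with biased evaluators, each evaluator reverses the outcome of a comparison with a fixed probability. An attacker in that model always lies, so once recognized it is as useful as a perfect evaluator. We study attackers that collude and answer arbitrarily. There are $K$ arms and $M$ evaluators, who arrive in turn. An unknown fixed set of $f$ evaluators attack. The others are honest and have unknown, unequal reliabilities, none worse than a coin toss.

For every reliability profile and every $f$, we determine up to logarithmic factors how accurately the Borda winner can be located with one or two guesses. A single algorithm, which knows neither the profile nor $f$, attains this accuracy once each evaluator has made polylogarithmically many comparisons.

For $K\ge4$ we also determine the minimax regret exponent of every crowd. Leaving spammers out of the count, weak regret grows as $\sqrt T$ if the honest share exceeds $1/2$, as $T^{2/3}$ if it lies in $(1/3,1/2]$, and linearly otherwise. A hostile majority can therefore be withstood without trusted labels. When honest reliabilities are bounded below by a constant and at least a tenth of the evaluators attack, we find the optimal dependence of the regret on $K$, $M$ and $f$, again up to logarithmic factors.

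## 1 Introduction

### 1.1 Motivation and Background

A platform that compares language models shows two answers to a user and records which one is preferred. Tang, Zhou and Huang [1] model the unreliability of such feedback by letting evaluator $m$ report the true outcome with probability $\eta_m$. They distinguish perfect evaluators ($\eta_m=1$), spammers ($\eta_m=1/2$) and attackers ($\eta_m=0$), and observe that their attackers help the learner.

Someone who wants to promote a model has better options than always lying. They can answer truthfully on most pairs, imitate an expert with different preferences, or spread a small distortion over many accounts. Estimating one coefficient per evaluator, as in [1, 11], does not address this behavior.

Three lines of research come close.

Corruption-robust preference learning [2–4] pays additively for the total corruption. This is linear in the horizon if even one evaluator attacks throughout.

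Bandits with Byzantine users exploit identities, but assume an honest majority of identical users. For an attacker fraction $\alpha<1/3$ and sufficiently many users, Kwon et al. [5] find an $\epsilon$-optimal arm with $O(\alpha/\epsilon^2)$ interactions per user, and prove a lower bound of $\tilde\Omega(\alpha^2/\epsilon^2)$. The linear bandit bound of Mitra et al. [6], specialized to $K$ unrelated arms and constant $\alpha$, gives total regret $\tilde O(\sqrt{KMT})$.

Crowdsourcing with a hostile majority uses some trusted labels [7, 8] or returns a list of answers [9, 10]. Lists are relevant here because a duel is a list of two arms, and weak regret charges only for the better one. However, the same two arms must also be used to gather information.

### 1.2 Solution and Approach

We keep the honest evaluators, Borda objective and two regrets of [1], and make the attackers strategic. We ask two questions.

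**Q1** How much can be learned from a given mixture of experts, weak evaluators, spammers and attackers?

**Q2** Which mixtures allow sublinear regret, and at what rate?

The difficulty in Q1 is that different crowds call for different methods. A few experts are lost in the noise of a majority vote. Many weak evaluators are useless individually, although their vote is accurate. Attackers can imitate either group.

The difficulty in Q2 is that the agent may never learn which group is honest. It must then serve two groups at once, which leaves no free position for exploration.

Our contributions are the following.

- **Optimal accuracy for every crowd.** We define an explicit quantity $D_k$ from the reliabilities, $f$ and $K$. After $n$ comparisons per evaluator, the optimal error of a list of $k\in\{1,2\}$ arms is $\min\{1,\sqrt{D_k/n}\}$ up to logarithmic factors (Theorems 1 and 2). The upper bound requires $n$ to be at least polylogarithmic and uses no knowledge of the crowd.
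- **The regret exponent of every crowd.** For $K\ge4$, weak regret has three phases and average regret has two (Theorem 3). The counting behind the thresholds $1/2$ and $1/3$ is familiar from list-decodable learning. The middle phase arises from the cost of exploration.
- **Optimal regret for reliable honest evaluators.** When their reliabilities are bounded below by a constant and $f\ge M/10$, we give bounds that match up to logarithmic factors in $K,M,f,T$ (Theorem 4). An honest majority of one already gives weak regret $\tilde O(\sqrt{(K+M)T})$.

## 2 System Setup

There are $K$ arms and $M$ evaluators. Time is divided into $n$ *sweeps*, in each of which evaluators $1,\dots,M$ arrive in turn. Thus there are $T=nM$ slots. The agent sees who has arrived, chooses arms $(i,j)$, possibly equal, and receives $Y\in\{-1,1\}$. The answer $1$ favors $i$.

**Arm Model:** Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$. Put $a_{ij}=2p_{ij}-1$. The Borda score and gap of arm $i$ are
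$$\theta_i=\frac1{K-1}\sum_{j\ne i}p_{ij},\qquad \Delta_i=\max_j\theta_j-\theta_i .$$

**Evaluator Model:** An honest evaluator follows [1] with $\eta_m\ge1/2$. Its *reliability* is $q_m=2\eta_m-1$. Its answer has mean $q_ma_{ij}$, independently of the past.

An attacker answers arbitrarily. Attackers know the preferences, the evaluators' types, the algorithm and the whole past. They do not know future random draws. An evaluator whose bias is reversed, time-varying or arm-dependent can be counted as an attacker.

**Definition 1** (Crowd). *A crowd is a pair $(q,f)$ with $q\in[0,1]^h$ and $M=h+f$. An environment of this crowd consists of a preference matrix, a fixed set of $h$ honest evaluators whose reliabilities, in some order, are at least $q_1,\dots,q_h$, and strategies for the other $f$ evaluators. We write $h_+$ for the number of positive entries of $q$.*

**Error and Regret:** The *error* of a list of arms is the smallest gap in the list. If the agent plays $(i_t,j_t)$ in slot $t$, its average and weak regrets are
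$$\mathbb E\sum_{t=1}^T\frac{\Delta_{i_t}+\Delta_{j_t}}2,\qquad \mathbb E\sum_{t=1}^T\min\{\Delta_{i_t},\Delta_{j_t}\}.$$
Their minimax values over the environments of a crowd are $R^{\rm A}_T$ and $R^{\rm W}_T$. Here the agent may know $(q,f)$ and $T$, but not who is honest. All slots count, including those of attackers.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(KMT)$. The letters $c,C_0$ denote positive universal constants.

## 3 General Crowd Case

Fix a list size $k\in\{1,2\}$ and let $K>k$. We first define the difficulty of a crowd, then give the algorithm and its analysis.

**Definition 2** (Voting Power and Difficulty). *For $x\in[0,\infty)^h$ and an integer $L\ge1$, let*
$$S_L(x)=\sum_{m:x_m\ge1}\min\{x_m^2,L\},\qquad W(x)=\sum_{m:x_m<1}x_m,\qquad w(x)=|\{m:x_m<1\}|.$$
*The voting power of $x$ and the difficulty of the crowd are*
$$\Phi_L(x)=S_L(x)+\Big(W(x)-\sqrt{L\,w(x)}\Big)_+,\tag{1}$$
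$$D_k=\min\Big\{z\ge0:\ \Phi_L(\sqrt z\,q)\ge\max\{L,f+1\}\ \text{ for all }L=k,\dots,K-1\Big\},\tag{2}$$
*with $\min\emptyset=\infty$.*

The function $\Phi_L$ is nondecreasing in each coordinate: when a coordinate reaches $1$, the first term gains $1$ and the second loses at most $1$. It is also right-continuous along rays, so the minimum is attained and positive. For large $z$ we have $\Phi_L(\sqrt zq)=Lh_+$. Hence
$$D_k<\infty\iff f<kh_+.\tag{3}$$

To interpret (1), suppose that $L+1$ candidates remain and that $x_m$ is the signal-to-noise ratio of evaluator $m$. A strong evaluator can inspect about $x_m^2$ candidates, and $L$ attackers suffice to imitate it for all rival candidates. Weak evaluators contribute additively, but only above their joint noise level. The total must cover the candidates and outweigh the attackers.

### 3.1 Search-and-Verify Algorithm

Given $\delta\in(0,1/2)$, let $\ell$ be the least power of two with $\ell\ge C_0\log(KM/\delta)$, where $C_0$ is sufficiently large.

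**1) Querying One Evaluator:** To *sample* arm $i$, duel it against a uniformly random other arm, as in [13]. An honest answer then has mean $q_m(2\theta_i-1)$. We use two summaries of an evaluator's samples.

- Its *plausible set* in a group $G$, based on $\tau$ samples per arm, consists of the arms whose empirical mean is within $2\sqrt{\ell/\tau}$ of the largest.
- Its *plain vote* between $i$ and $j$ uses the largest odd number of samples not exceeding $\tau$. Each time, a fair coin selects $i$ or $j$ to sample, and we record $Y$ or $-Y$ respectively. The vote is the sign of the sum, with $+1$ meaning $i$.

**Lemma 1** (Honest Summaries). *Let evaluator $m$ be honest with reliability $q_m$.*

*(a) With probability at least $1-2|G|e^{-\ell/2}$, its plausible set contains every best arm of $G$ and no arm $i$ with $q_m(\max_{j\in G}\theta_j-\theta_i)>2\sqrt{\ell/\tau}$.*

*(b) If $\theta_i\ge\theta_j$, its plain vote has mean at least $\frac14\min\{1,\sqrt\tau\,q_m(\theta_i-\theta_j)\}$.*

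The proof is in Appendix A. From now on $\tau=\lfloor n/\ell^5\rfloor$, and every step uses fresh samples.

**2) Search:** Start with the list of all arms, padded with copies to the next power of two. Copies are treated as separate entries. While the current list $\mathcal A$ has size $N>\ell^4$, perform the following steps.

1. *Knockout.* Pair the entries. Assign each evaluator independently to a uniformly random pair and take its plain vote. Advance the majority winners. Repeat until one champion remains, and save it.
2. *Approval.* For each power of two $r$ with $\ell^4\le r\le\min\{N,\tau\}$, split $\mathcal A$ into groups of size $r$. Assign each evaluator independently to a uniformly random group, and compute its plausible set from $\lfloor\tau/r\rfloor$ samples per entry. It approves this set if the set has at most $\ell$ entries, and abstains otherwise. Mark the $r/(4\ell)$ most approved entries of each group.
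3. *Halving.* At most $N/4$ entries are now marked. Also mark a uniformly random subset of size $N/4$. Replace $\mathcal A$ by any $N/2$ entries that include all marked ones.

Halving and voting over subsets of arms are ideas from [14, 15]. Abstention keeps spammers from drowning out experts.

**3) Verification:** Form a shortlist from the last list and the saved champions. While it has more than $k$ entries, choose $k+1$ of them and discard one as follows.

1. Compute every evaluator's plausible set from $\tau$ samples per entry. If the set is a singleton, the evaluator casts a *decided vote* for that entry.
2. Each of the $U$ undecided evaluators casts a plain vote on an independent, uniformly random pair of the entries.
3. If some entry has fewer than $M/(k+1)-\sqrt{\ell U}$ votes in total, discard one such entry. Otherwise discard an entry with the fewest decided votes.

Ties are broken arbitrarily. The algorithm returns the remaining $k$ entries. It uses neither $q$ nor $f$.

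### 3.2 Error Analysis

**Theorem 1** (Upper Bound). *Let $n\ge\ell^5$. In every environment of every crowd, the search-and-verify algorithm uses at most $n$ sweeps and, with probability at least $1-\delta$, has error at most*
$$\ell^{17}\sqrt{D_k/n}.$$

**Theorem 2** (Lower Bound). *Fix any crowd, any $n\ge1$, and any algorithm that returns $k$ arms after $n$ sweeps. The algorithm may know $(q,f)$. In some environment of the crowd, with probability at least $1/4$, its error is at least*
$$c\min\Big\{1,\frac{\sqrt{D_k/n}}{\log(KM)}\Big\}.$$

The proofs are in Appendices B and C. The main step of the lower bound counts how many attackers are needed to erase the information held by one honest evaluator. It combines the contamination argument of [16], used for bandits in [5], with Shtarkov's normalized maximum likelihood [17] in the sequential form of [18].

**Corollary 1** (Two Examples). *The following hold up to universal constant factors.*

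*(a) If $s$ entries of $q$ equal $\rho>0$, the others are zero, and $f<ks$, then*
$$D_k\asymp\frac1{\rho^2}\min\Big\{1+\frac Ks,\ \frac{KM+f^2}{s^2}\Big\}.$$

*(b) If $q=(1,\rho,\dots,\rho)$, $2\le f<K$, $f\le M/10$ and $0<\rho^2\le f/(KM)$, then $D_k\asymp f/(M\rho^2)$.*

The proof is in Appendix D. Part (b) shows why (2) includes intermediate values of $L$. The expert and its imitators narrow the field to about $f$ candidates, and the weak evaluators must choose among these.

### 3.3 Regret Analysis

**Theorem 3** (Regret Exponents). *Fix $K\ge4$ and any crowd. As $T\to\infty$, the minimax regrets have the following orders, up to powers of $\log T$ and factors depending on $(K,q,f)$.*

| Attackers | Average regret $R_T^{\rm A}$ | Weak regret $R_T^{\rm W}$ |
|---|---|---|
| $f<h_+$ | $T^{2/3}$ | $T^{1/2}$ |
| $h_+\le f<2h_+$ | $T$ | $T^{2/3}$ |
| $f\ge2h_+$ | $T$ | $T$ |

The proof is in Appendix E. Spammers do not move either threshold. In the middle phase, attackers can sustain a false winner forever. The agent must nearly always display that arm, so comparisons among the other arms become expensive.

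The $T^{2/3}$ lower bound on average regret holds even with known, perfect evaluators, where it is due to Saha, Koren and Mansour [12]. In particular, the $\sqrt{T\log T}$ average regret stated in [1] cannot hold uniformly over preference matrices.

## 4 Reliable Crowd Case

We now take $q=(\rho,\dots,\rho)$ for a known constant $\rho>0$. Actual honest reliabilities may lie anywhere in $[\rho,1]$. Hidden constants in this section may depend on $\rho$, and we set $\delta=T^{-2}$.

### 4.1 Learning from a Bare Majority

For regret $\sqrt T$, we eliminate all clearly inferior arms while retaining the exact winner. Asking every evaluator about every arm takes $KM$ queries. Small random committees are cheaper, but when $h=f+1$ they have a hostile majority about half the time. The next lemma avoids both problems by keeping two candidate answers until one final vote.

**Lemma 2** (Many Questions, One Full Vote). *Let $f<h$, and let $\xi_1,\dots,\xi_N$ be unknown real numbers, with $N\le K$. Suppose that an honest evaluator asked about $\xi_i$ answers within a known distance $b$ of it. With probability at least $1-\delta$, all the numbers can be estimated within $5b$ in $O(\log(2N))$ rounds, with $O(\ell(1+N/M))$ questions per evaluator in each round.*

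The proof is in Appendix F.

### 4.2 Regret Analysis

When $f<kh$, define
$$Q_k=\min\Big\{M,\frac{M^2}{(kh-f)^2}\Big\}.$$
This is, roughly, the number of evaluators that must be polled to see that the honest share exceeds $1/(k+1)$.

**Theorem 4** (Minimax Regret). *Let $q=(\rho,\dots,\rho)$, $f\ge M/10$ and $T\ge K\ge4$. If $f<h$, then*
$$R_T^{\rm W}=\tilde\Theta\big(\sqrt{(K+M)T}\big),\qquad R_T^{\rm A}=\tilde\Theta\big((K+Q_1)^{1/3}T^{2/3}+\sqrt{MT}\big).$$
*If $h\le f<2h$, then*
$$R_T^{\rm W}=\tilde\Theta\big((K+Q_2)^{1/3}T^{2/3}+\sqrt{MT}\big).$$

The algorithms and proof are in Appendix G. The two thresholds for weak regret behave differently. As the honest share falls to $1/3$, the factor $Q_2$ grows. As it falls to $1/2$, the rate does not deteriorate at all, until one more attacker changes its exponent.

## 5 Conclusion and Limitations

The quantity $D_k$ describes, up to logarithmic factors, how well the best arm can be located with any mixture of honest evaluators and strategic attackers. One algorithm attains this accuracy for all crowds. For $K\ge4$, weak regret is sublinear exactly when attackers number fewer than twice the informative honest evaluators.

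There are three main limitations. First, the logarithmic factors are large, and we report no experiments. Second, for general profiles we determine the exponent of cumulative regret but not its optimal dependence on the profile. Third, evaluators arrive equally often and the set of attackers is fixed in advance.

## Appendix A Proof for Lemma 1

(a) By Hoeffding's inequality, with the stated probability every empirical mean is within $\sqrt{\ell/\tau}$ of $q_m(2\theta_i-1)$. Both claims follow from the triangle inequality.

(b) The records are $2r+1\ge\tau/2$ independent signs with mean $u=q_m(\theta_i-\theta_j)$. The mean $g(u)$ of their majority satisfies $g(0)=0$ and
$$g'(u)=(2r+1)\binom{2r}{r}4^{-r}(1-u^2)^r\ge0.$$
We have $\binom{2r}r4^{-r}\ge(4r+2)^{-1/2}$. For $0\le u\le\tau^{-1/2}$ we also have $(1-u^2)^r\ge1-ru^2\ge1/2$. Thus $g'\ge\sqrt\tau/4$ on this interval, and integration gives the claim. ∎

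## Appendix B Proof for Theorem 1

### B.1 Preparation

Choose $C_0$ so that $\ell\ge\max\{128,\log_2(4K)\}$. Search takes at most $2\ell^2\tau$ sweeps. Verification has at most $\ell^4+\ell$ discards, each taking at most $4\tau$ sweeps. The total is at most $\ell^5\tau\le n$.

Assume $D_k<\infty$, and let $q$ now denote the actual honest reliabilities. Put
$$x=\sqrt{D_k}\,q,\qquad y=\ell^6x,\qquad \epsilon=\ell^{10}\sqrt{D_k/\tau},$$
so that $\sqrt\tau\,\epsilon q_m=\ell^4y_m$. We show that the error is at most $2\ell^4\epsilon$. This suffices because $\tau\ge n/(2\ell^5)$. We may assume $\epsilon\le1$.

By monotonicity, $x$ satisfies the inequalities in (2). Each coordinate with $x_m<1\le y_m$ contributes at least $1$ to $S_L(y)$, nothing to $S_L(x)$, and less than $1$ to $W(x)$. Also $w(y)\le w(x)$. Hence, for $k\le L<K$,
$$S_L(y)+\Big(\ell^{-6}W(y)-\sqrt{Lw(y)}\Big)_+\ge\Phi_L(x)\ge\max\{L,f+1\}.\tag{4}$$

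For a binomial variable $X$ with mean $\mu$, we use the Chernoff bounds
$$\Pr(X>2\mu+\ell)\le e^{-\ell},\qquad \Pr(X<\mu/2)\le e^{-\mu/8}.\tag{5}$$

The proof invokes $O(\ell^4KM)$ concentration events, counting one for each honest empirical mean. Conditionally on the past, each fails with probability at most $2e^{-\ell/32}$. For large $C_0$, they all hold with probability at least $1-\delta$. We assume this below.

### B.2 Search

Consider a list $\mathcal A$ of size $N>\ell^4$. Put $L=N/\ell^4$ and $F=\max\{L,f+1\}$. Then $2\le L<K$, so (4) applies.

**Case 1: $S_L(y)\ge F/2$.** Call an entry *good* if its score is within $\epsilon$ of the best in $\mathcal A$. We show that a good entry survives halving.

If more than $\ell$ entries are good, the random subset misses them all with probability at most $(3/4)^\ell$. Suppose therefore that at most $\ell$ are good. Fix a best entry $i^\circ$.

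Round each term of $S_L(y)$ down to a power of two. There are at most $\ell$ possible values. So for some power of two $v\in[1,L]$, the number $s$ of honest evaluators with $y_m^2\ge v$ satisfies
$$sv\ge F/(4\ell).$$
Let $r=\min\{N,\ell^6v\}$, and note that $r\ge\ell^4v$. Each of these $s$ evaluators satisfies
$$\tau\ge\tau\epsilon^2q_m^2=\ell^8y_m^2\ge\ell^2r.$$
Thus the algorithm uses group size $r$, and $\lfloor\tau/r\rfloor\epsilon^2q_m^2\ge4\ell$. If such an evaluator is assigned to the group of $i^\circ$, Lemma 1(a) shows that its plausible set contains only good entries. It therefore does not abstain.

In this group, let $u$ count the honest evaluators who do not abstain, and let $f'$ count the attackers. Recall that $f\le F\le4\ell sv$.

- If $r=N$, then $u\ge s\ge1$ and $f'/u\le4\ell v$.
- If $r<N$, each evaluator joins the group with probability $p=\ell^2v/L$, and $sp\ge\ell/4$. By (5), $u\ge sp/2$ and $f'\le2fp+\ell$. Hence $f'/u\le16\ell v+8$.

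All $u$ honest evaluators approve $i^\circ$, and the group receives at most $\ell(u+f')$ approvals. The number of entries with at least as many approvals as $i^\circ$ is therefore at most
$$\ell(1+f'/u)\le17\ell^2v\le r/(4\ell).$$
So $i^\circ$ is marked.

**Case 2: $S_L(y)<F/2$.** We show that the champion is within $\ell\epsilon$ of the best entry of $\mathcal A$.

Write $W=W(y)$ and $w=w(y)$. By (4), $W\ge\ell^6(F/2+\sqrt{Lw})$. Fewer than $F/2$ evaluators have $y_m\ge1$, so $M\le w+2F$ and $\sqrt{LM}\le\sqrt{Lw}+2F$. Consequently
$$W\ge\ell^6F/2,\qquad W\ge\ell^6\sqrt{LM}/4.$$

Consider a match whose scores differ by more than $\epsilon$. Each evaluator is assigned to it with probability $p\ge1/(\ell^4L)$. The honest margin for the better entry is a sum of independent variables in $[-1,1]$, with total variance at most $pM$. By Lemma 1(b), its mean $\mu$ is at least $pW/4$. Hence
$$\mu\ge\max\{\ell^2,\ell^6pf\}/8,\qquad \mu^2/(pM)\ge\ell^8/256.$$
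By Bernstein's inequality, the margin exceeds $\mu/2$ except with probability
$$\exp\Big(-\frac{\mu^2/8}{pM+\mu/3}\Big)\le e^{-\ell}.$$
By (5), the match has at most $2pf+\ell<\mu/2$ attackers. The better entry thus wins. Each of the at most $\ell$ knockout rounds lowers the best remaining score by at most $\epsilon$.

Now apply Case 1 until the first list in Case 2, or until search ends. In either event, the shortlist has error at most $2\ell\epsilon$.

### B.3 Verification

Suppose that one of the $k+1$ chosen entries, $i^\circ$, exceeds the others by more than $\epsilon$. We show that it is not discarded. It follows that each discard increases the error by at most $\epsilon$.

By Lemma 1(a), every decided honest evaluator votes for $i^\circ$, and every honest evaluator with $y_m\ge1$ is decided. Let $d$ and $w'$ count the decided and undecided honest evaluators. Let $W'$ be the sum of $y_m$ over the latter.

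In (4) with $L=k$, each decided evaluator contributes at most $k$, and $w(y)\ge w'$. Therefore
$$kd+\big(\ell^{-6}W'-\sqrt{w'}\big)_+\ge f+1.$$
Writing $g=f+1-kd$, we obtain
$$g\ge1\quad\Longrightarrow\quad W'\ge\ell^6(g+\sqrt{w'}).\tag{6}$$

Condition on the plausible sets. A random pair contains $i^\circ$ with probability $2/(k+1)$. By Lemma 1(b), an undecided honest evaluator votes for $i^\circ$ with probability at least $(1+y_m/4)/(k+1)$. Since $w'\le U$ and $M=d+w'+f$, Hoeffding's inequality shows that the total vote $V$ for $i^\circ$ satisfies
$$V-\frac M{k+1}\ge\frac{1-g+W'/4}{k+1}-\sqrt{\ell U}.\tag{7}$$
The numerator is positive, trivially if $g\le0$ and by (6) otherwise. So the first discard rule does not remove $i^\circ$.

Suppose that the second rule removes it. Then each other entry has at least $d$ decided votes, all from attackers. Hence $kd\le f$, so $g\ge1$, and
$$U\le w'+f-kd<w'+g.$$
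This gives $\sqrt U\le\sqrt{w'}+g$. Now (6) and (7) yield $V>M/(k+1)+k\sqrt{\ell U}$. There are $M$ votes in total, so another entry has fewer than $M/(k+1)-\sqrt{\ell U}$. The first rule would have applied, a contradiction.

The final error is at most $(2\ell+\ell^4+\ell)\epsilon\le2\ell^4\epsilon$. ∎

The same proof applies if the algorithm starts from any subset of more than $k$ arms, with error measured against the best arm of that subset. Opponents are still drawn from all arms.

## Appendix C Proof for Theorem 2

Fix a finite $z$ with $0<z<D_k$, and put $x=\sqrt zq$. Choose $L\in\{k,\dots,K-1\}$ with
$$\Phi_L(x)<\max\{L,f+1\}.\tag{8}$$
Set
$$J=1+\lceil\log_2(KM)\rceil,\qquad \kappa=\frac1{2000J},\qquad \epsilon=\min\{1/2,\kappa\sqrt{z/n}\}.$$
For $i=1,\dots,L+1$, define *world $i$* by $a_{ij}=-a_{ji}=\epsilon$ for $j\ne i$, with all other entries zero. Every arm other than $i$ has gap at least $\epsilon/2$. In world $0$, all entries are zero.

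The KL divergence from a fair sign to a sign of mean $u$ is $-\frac12\log(1-u^2)$. It is at most $u^2$ for $|u|\le1/2$.

### C.1 Masking One Evaluator

**Lemma 3** (Masking). *Let $\pi_i$ be the strategy of an honest evaluator of reliability $q'$ in world $i$, over $n$ duels. There are a number $Z$ with $1\le Z\le(1+\sqrt{2n}\,q'\epsilon)^2$ and strategies $\sigma,\nu_1,\dots,\nu_{L+1}$ such that*
$$\sigma=Z^{-1}\pi_i+(1-Z^{-1})\nu_i\qquad(i=1,\dots,L+1).$$
*The mixture is drawn once, before the first duel.*

*Proof.* A history $\omega$ is a sequence of duels and answers. Represent a strategy by the probability $\pi(\omega)$ that it gives those answers when asked those duels. A nonnegative function represents a strategy exactly when $\pi(\emptyset)=1$ and $\pi(\omega)=\sum_Y\pi(\omega,e,Y)$ for every next duel $e$.

Define $\Psi(\omega)=\max_{i\ge1}\pi_i(\omega)$ for histories of length $n$. For shorter histories, define
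$$\Psi(\omega)=\max_e\sum_Y\Psi(\omega,e,Y).$$
Let $Z=\Psi(\emptyset)\ge1$. Let $\sigma$ answer $Y$ with probability proportional to $\Psi(\omega,e,Y)$. This probability is at least $\Psi(\omega,e,Y)/\Psi(\omega)$.

Telescoping gives $Z\sigma\ge\pi_i$ on complete histories, and hence on all histories. Thus $\nu_i=(Z\sigma-\pi_i)/(Z-1)$ is a strategy. If $Z=1$, then $\sigma=\pi_i$ and $\nu_i$ is arbitrary.

The maximizing duels define a deterministic questioning policy. Let $P_i$ be the law of the answer sequence under this policy and $\pi_i$. Then $Z=\sum_{\mathbf Y}\max_{i\ge1}P_i(\mathbf Y)$. Pointwise,
$$\max_{i\ge1}\sqrt{P_i}\le\sqrt{P_0}+\Big(\sum_{i\ge1}(\sqrt{P_i}-\sqrt{P_0})^2\Big)^{1/2}.$$
Take Euclidean norms and use $\|\sqrt{P_i}-\sqrt{P_0}\|_2^2\le{\rm KL}(P_0\|P_i)$. This gives
$$\sqrt Z\le1+\Big(\sum_{i\ge1}{\rm KL}(P_0\|P_i)\Big)^{1/2}.$$
Each duel involves at most two arms, so the chain rule bounds the sum by $2n(q'\epsilon)^2$. ∎

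### C.2 Constructing the Environments

We assign behaviors to the $M$ evaluator identities, which we call *positions*.

**Heavy evaluators.** Suppose that $s$ indices have $x_m^2\ge L$. By (8), $Ls\le f$. Give each such index $L+1$ positions, of which the $j$th behaves honestly for world $j$ with reliability $q_m$. In each world, one of these positions is honest and $L$ are attackers. Their behavior does not depend on the world. This leaves $g=f-Ls$ attackers.

**Light evaluators.** Write $W=W(x)$ and $w=w(x)$. If $W\le2\sqrt{Lw}$, assign the reliabilities with $x_m<1$ to $w$ honest positions by a uniformly random permutation. Call these positions *shuffled*. Otherwise leave these indices unassigned, and note that $W<2(W-\sqrt{Lw})$.

**Remaining evaluators.** By (8), the set $\mathcal R$ of unassigned indices satisfies
$$\sum_{m\in\mathcal R}\max\{x_m,x_m^2\}\le2\big(\max\{L,f+1\}-Ls\big).\tag{9}$$
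If $L\ge f+1$, give these indices fixed honest positions, called *exposed*. They satisfy $\sum_{\mathcal R}x_m^2\le2L$.

If $L<f+1$, the right side of (9) is $2(g+1)$, and we mask these indices. Split them into at most $J$ classes: one with $x_m\le1/M$, and the others according to dyadic intervals. Raise each reliability to the maximum in its class. The resulting values $x'_m$ satisfy
$$\sum_{\mathcal R}\max\{x'_m,(x'_m)^2\}\le8(g+1)+1\le9(g+1).$$
Lemma 3 gives $Z_m-1\le5\kappa\max\{x'_m,(x'_m)^2\}$, where $Z_m$ is constant within a class.

Give a class of size $h'$ a total of $h'+\lfloor g/J\rfloor$ positions. In world $i$, each position independently follows $\pi_i$ with probability $1/Z$ and $\nu_i$ otherwise. To the agent, each position follows $\sigma$ in every world.

The construction is *valid* if, in every class, at least $h'$ positions follow $\pi_i$. We then designate $h'$ of them as honest and the rest as attackers. In independent trials with success probability $1/Z$, the expected number of failures before the $h'$th success is $h'(Z-1)$. Since $\lfloor g/J\rfloor+1\ge(g+1)/J$, Markov's inequality gives
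$$\Pr(\text{invalid})\le\frac J{g+1}\sum_{\mathcal R}(Z_m-1)\le45\kappa J<0.03.\tag{10}$$
All unused attackers toss fair coins.

### C.3 Indistinguishability

Let $\mathbb P_i$ be the law of the transcript in world $i$, averaged over the construction and including the agent's random seed. Define $\mathbb P_0$ by making shuffled and exposed positions toss fair coins, with all other positions unchanged.

Fix $i\ge1$. For each shuffled position, consider the running sum of its answers in duels between $i$ and another arm, signed in favor of $i$. Let $E_i$ be the event that one of these sums ever exceeds $\sqrt{2n\log(400M)}$ in absolute value. The maximal Azuma–Hoeffding inequality gives $\mathbb P_0(E_i)\le1/200$.

Until $E_i$ occurs, consider the likelihood ratio of a shuffled position's answers, under any light reliability, against fair coins. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, its logarithm has absolute value at most
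$$\kappa\sqrt{2\log(400M)}+\kappa^2\le1/8.$$
Under $\mathbb P_i$, the posterior weight of a permutation is proportional to the product of these ratios. Swapping two indices changes the weight by a factor of at most $e^{1/2}<2$. Thus a given position holds a given index with posterior probability at most $2/w$. Its posterior mean reliability is at most $2W/(w\sqrt z)$.

Let $\mathbb P'_i$ generate answers as $\mathbb P_i$ does until $E_i$ occurs, and as $\mathbb P_0$ does afterwards. Each duel involves at most two arms, so the chain rule gives
$$\sum_{i=1}^{L+1}{\rm KL}(\mathbb P_0\|\mathbb P'_i)\le2\kappa^2\Big(\frac{4W^2}{w}+2L\Big)\le36\kappa^2L.$$
The term $4W^2/w$ is omitted if no positions are shuffled. By Pinsker's and Jensen's inequalities, ${\rm TV}(\mathbb P_0,\mathbb P'_i)$ averages at most $5\kappa$ over $i$.

The laws $\mathbb P_i$ and $\mathbb P'_i$ agree outside $E_i$. Hence
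$${\rm TV}(\mathbb P_i,\mathbb P'_i)\le\mathbb P'_i(E_i)\le1/200+{\rm TV}(\mathbb P_0,\mathbb P'_i).$$
So ${\rm TV}(\mathbb P_0,\mathbb P_i)$ averages at most $1/200+10\kappa\le0.01$.

For uniformly random $i$, the output therefore contains $i$ with probability at most $k/(L+1)+0.01\le2/3+0.01$. By (10), with probability more than $1/4$ the construction is valid and the output misses $i$. Some fixed valid environment thus has error at least $\epsilon/2$ with probability at least $1/4$.

Finally, take $z=D_k/2$, or take $z$ sufficiently large if $D_k=\infty$. ∎

## Appendix D Proof for Corollary 1

Write $u=\rho\sqrt z$.

(a) We have $h\ge M/3$. Take $L=K-1$ in (2). A feasible $u\ge1$ must satisfy $su^2\ge K-1$. A feasible $u<1$ must satisfy $su\ge\sqrt{(K-1)h}+f$. This gives the lower bound.

For the upper bound, $u^2=\max\{2,K/s\}$ is feasible, because $s\min\{u^2,L\}\ge\max\{L,ks\}$. This suffices unless $(KM+f^2)/s^2$ is below a small constant. In that case $K\le M$, and $u=(3\sqrt{KM}+f)/s<1$ is feasible.

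(b) At $L=f$, the first evaluator contributes at most $f$, even if its coordinate is increased arbitrarily. Feasibility therefore requires $u\ge1$ or $(h-1)u>\sqrt{f(h-1)}$. In both cases $u^2\ge f/M$.

Conversely, take $u=3\sqrt{f/M}<1$. Then $z\ge K$, so the first evaluator alone meets every constraint with $L>f$. For $L\le f$, we use $h-1\ge0.85M$ to get
$$(h-1)u-\sqrt{L(h-1)}\ge1.55\sqrt{fM}\ge f+1.\qquad∎$$

## Appendix E Proof for Theorem 3

Here and in Appendix G, $k=1$ refers to average regret and $k=2$ to weak regret. To *display* a list of one arm, duel it against itself. To display a list of two arms, duel them against each other. In both cases the regret equals the error of the list. Take $\delta=T^{-2}$, so that failures of concentration contribute $O(1)$ to expected regret.

### E.1 Upper Bounds

If $f<kh_+$, run search-and-verify for $\lceil n^{2/3}\rceil$ sweeps and then display its output. By (3) and Theorem 1, the regret is $\tilde O(T^{2/3})$ for the fixed crowd.

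Now let $f<h_+$, and let $q_*>0$ be the $(f+1)$th largest entry of $q$. In phase $e=0,1,\dots$, compute every evaluator's plausible set from $4^e$ samples of each active arm. Eliminate the arms that are excluded by at least $f+1$ evaluators.

By Lemma 1(a), a best arm always survives, and arms active in phase $e$ have gaps $O(\sqrt\ell\,2^{-e}/q_*)$. Sampling arm $i$ has weak regret at most $\Delta_i$. The phase occupies $T_e\le KM4^e$ slots, so it costs $O(\sqrt{\ell KMT_e}/q_*)$. Summing over $O(\log T)$ phases gives $\tilde O(\sqrt T)$ for the fixed crowd.

### E.2 Square-Root and Linear Lower Bounds

Given a regret algorithm, output the pair played in a uniformly random slot if $k=2$, or a random member of that pair if $k=1$. The expected error is the regret divided by $T$. By Theorem 2, the minimax regret is at least
$$\frac c4\,T\min\Big\{1,\frac{\sqrt{D_k/n}}{\log(KM)}\Big\}.\tag{11}$$
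Together with $D_k>0$ and (3), this proves the $\sqrt T$ and $T$ lower bounds.

### E.3 The Two-Thirds Lower Bound

We adapt the construction of [12]. Split the arms into a set $\mathcal U$ of size $\lfloor K/2\rfloor$, one arm $i_0$, and a set $\mathcal V$ of size at least $K/4$. For $0<\epsilon\le1/4$, define the following antisymmetric matrices, with unspecified entries zero.

- In $a^0$, every arm outside $\mathcal V$ has entry $1/4$ against every arm of $\mathcal V$.
- For $i\in\mathcal U$, obtain $a^i$ from $a^0$ by raising the entries of $i$ against $\mathcal V$ to $1/4+\epsilon$.
- In the *decoy* matrix, $i_0$ has entry $1/2$ against every other arm.

Under $a^0$ and each $a^i$, arms of $\mathcal V$ have gap at least $1/32$. Under $a^i$, every arm other than $i$ has gap at least $\epsilon/8$. Under the decoy matrix, every arm other than $i_0$ has gap at least $1/4$.

For $k=1$, call a duel *costly* if it contains an arm of $\mathcal V$. For $k=2$, call it costly if it omits $i_0$. Let $N$ count the costly duels. The matrices $a^0$ and $a^i$ differ only on costly duels. Each other duel has regret at least $\epsilon/16$ under $a^i$, for all but at most one $i\in\mathcal U$.

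**Lemma 4** (Cost of Information). *Let $I\subseteq\mathcal U$ with $|I|\ge2$, and let $R',\Lambda>0$. Suppose that for every $\epsilon\in(0,1/4]$ there are transcript laws $\mathbb Q$ and $\mathbb P_i$, $i\in I$, such that the expected regret for $a^i$ under $\mathbb P_i$ is at most $R'$, and*
$$\mathbb E_{\mathbb Q}N\le64R',\qquad \frac1{|I|}\sum_{i\in I}{\rm KL}(\mathbb Q\|\mathbb P_i)\le\frac{\epsilon^2}{\Lambda}\mathbb E_{\mathbb Q}N.$$
*Then $R'=\Omega(\min\{T,\Lambda^{1/3}T^{2/3}\})$.*

*Proof.* Assume $R'\le T/128$, and take $\epsilon=\min\{1/4,\sqrt{\Lambda/(2048R')}\}$. Let $X_i$ be the fraction of slots whose regret under $a^i$ is at least $\epsilon/16$.

Since $\mathbb E_{\mathbb Q}N\le T/2$, the average of $\mathbb E_{\mathbb Q}X_i$ is at least $1/4$. By Pinsker's inequality, the average of ${\rm TV}(\mathbb Q,\mathbb P_i)$ is at most $1/8$. Hence $\mathbb E_{\mathbb P_i}X_i\ge1/8$ for some $i$. This gives $R'\ge\epsilon T/128$, which is the claim. ∎

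Let $R$ be an algorithm's worst-case regret. Give the honest evaluators exactly the reliabilities $q$. If $k=2$, assume $f\ge h_+$, and let $h_+$ attackers act as *decoys*. They behave honestly for the decoy matrix, with the positive reliabilities of $q$. All other attackers toss fair coins.

Let $\mathbb Q$ and $\mathbb P_i$ be the laws under $a^0$ and $a^i$. For $k=1$, costly duels have regret at least $1/64$ under $a^0$, so $\mathbb E_{\mathbb Q}N\le64R$. For $k=2$, the law $\mathbb Q$ also arises in an environment where the decoy matrix is true and the honest evaluators are the decoys and spammers. There, costly duels have regret at least $1/4$, so the same bound holds.

For signs with means $u,v\in[-1/2,1/2]$, the KL divergence is at most $2(u-v)^2$. Each duel distinguishes $a^0$ from at most one $a^i$. Therefore $\sum_i{\rm KL}(\mathbb Q\|\mathbb P_i)\le2\epsilon^2\mathbb E_{\mathbb Q}N$. Lemma 4 with $I=\mathcal U$ and $\Lambda=|\mathcal U|/2$ yields
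$$R=\Omega\big(\min\{T,K^{1/3}T^{2/3}\}\big).\tag{12}$$
This completes the table. ∎

## Appendix F Proof for Lemma 2

A *committee* consists of $\ell$ seats, filled by independent uniformly random evaluators. Since $h>M/2$, more than $\ell/3$ seats are honest except with probability $e^{-\ell/18}$. Assume that this holds for all committees used below.

**Reduction to bits.** Ask one committee about each $\xi_i$ and sort its answers. Put $r=\lfloor\ell/3\rfloor+1$. The answers in $[\xi_i-b,\xi_i+b]$ occupy at least $r$ consecutive ranks. Since $3r>\ell$, they include rank $r$ or rank $2r$. So one of these two answers is within $b$ of $\xi_i$.

If the two answers differ by at most $4b$, either is within $5b$ of $\xi_i$, and we are done with $i$. Otherwise exactly one is within $b$, and every honest answer is strictly closer to that one. Choosing between them is then a binary question that honest evaluators always answer correctly.

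**Recovering the bits.** For each block of unresolved bits, we maintain at most two strings, including the true one. Start with blocks of one bit and merge them in pairs.

To merge two blocks, choose a coordinate that distinguishes the strings in each block that has two. Ask a fresh committee about these coordinates. Each seat supports exactly one concatenation. Keep the concatenations supported by more than $\ell/3$ seats. There are at most two, and the true one is among them.

When one block remains and it has two strings, ask all $M$ evaluators about a coordinate that distinguishes them. The majority answer is correct.

There are at most $\lceil\log_2N\rceil+2$ rounds and $2N$ committees. By (5), an evaluator holds at most $2N\ell/M+\ell$ seats in a round, except with probability $e^{-\ell}$. Each seat receives at most two questions. A union bound completes the proof. ∎

## Appendix G Proof for Theorem 4

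### G.1 Weak Regret with an Honest Majority

Maintain an active set that contains a best arm. Every slot samples an active arm, including slots in which the evaluator has no other task. If one arm remains, sample it until the end. Otherwise, in phase $e=0,1,\dots$, put $\epsilon=2^{-e}$ and proceed as follows.

First run search-and-verify on the active set with $k=1$. By Theorem 1 and Corollary 1(a), $\tilde O((1+K/M)\epsilon^{-2})$ sweeps yield an active arm $j$ with $\Delta_j\le\epsilon$.

For each active arm $i$, define
$$v_i=(\theta_j-\theta_i)_++2\epsilon,\qquad \xi_i=\log v_i.$$
To ask an evaluator about $\xi_i$, take $\lceil\ell/(\rho\epsilon)^2\rceil$ samples of each of $j$ and $i$. Let $\hat d$ be half the difference of their empirical means, and use $\log(\hat d_++2\epsilon)$ as the answer.

By Hoeffding's inequality, all honest estimates satisfy $|\hat d-q_m(\theta_j-\theta_i)|\le\rho\epsilon$, except with probability $O(\delta)$. Then
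$$\rho v_i/2\le\hat d_++2\epsilon\le2v_i.$$
Lemma 2 thus applies with $b=\log(2/\rho)$. It gives estimates $\hat\xi_i$ within $5b$ in a further $\tilde O((1+K/M)\epsilon^{-2})$ sweeps.

Eliminate $i$ if $\hat\xi_i>\log(2\epsilon)+5b$. A best arm has $v_i=2\epsilon$ and survives. Every survivor satisfies $\Delta_i\le v_i\le2\exp(10b)\,\epsilon$.

Phase $e$ therefore has weak regret $O(2^{-e})$ per slot and occupies $T_e=\tilde O((K+M)4^e)$ slots. It costs $\tilde O(\sqrt{(K+M)T_e})$. There are $O(\log T)$ phases, so $R_T^{\rm W}=\tilde O(\sqrt{(K+M)T})$.

### G.2 The Other Upper Bounds

Let $f<kh$ and $H=(K+Q_k)^{1/3}T^{2/3}$. Choose a uniformly random panel of
$$M_0=\min\{M,\lceil\ell(K+Q_k)\rceil\}$$
evaluators. The honest share of the crowd exceeds $1/(k+1)$ by $(kh-f)/((k+1)M)$. If $M_0<M$, Hoeffding's inequality for sampling without replacement shows that the panel's honest share also exceeds $1/(k+1)$, except with probability $e^{-2\ell/9}$. By Corollary 1(a), the panel's difficulty is then $O(d_0)$, where $d_0=1+K/M_0$.

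Set $n_0=\min\{n,\lceil H/M_0\rceil\}$. Run search-and-verify on the panel in epochs of $1,2,4,\dots$ sweeps, up to length $n_0$ or until the horizon ends. During each epoch, display the previous output to everyone outside the panel. After the last epoch, display its output to everyone.

An epoch of length $2^e$ produces error $\tilde O(\sqrt{d_0/2^e})$. This also holds for epochs shorter than $\ell^5$, where any output will do. The total regret is
$$\tilde O\Big(M_0n_0+M\sqrt{d_0n_0}+T\sqrt{d_0/n_0}\Big).$$

The first term is at most $H+M\le H+\sqrt{MT}$. The second is at most the third, since $Mn_0\le T$. If $n_0=\lceil H/M_0\rceil$, the third is at most $T\sqrt{(M_0+K)/H}=\tilde O(H)$. If $n_0=n$, it equals $\sqrt{Md_0T}$. Since $M_0\ge\min\{M,K\}$ and $T\ge K$, this is $O(\sqrt{MT}+H)$.

### G.3 Lower Bounds

Since $f\ge M/10$, Corollary 1(a) gives $D_2=\Omega(1+K/M)$. By (11),
$$R_T^{\rm A}\ge R_T^{\rm W}=\tilde\Omega\big(\sqrt{(K+M)T}\big).$$
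Equation (12) supplies the term $K^{1/3}T^{2/3}$. It remains to prove the term $Q_k^{1/3}T^{2/3}$.

Let $R$ be an algorithm's worst-case regret and let $g=kh-f$. If $k=2$, set aside $h$ decoys as in Appendix E.3. For either value of $k$, this leaves $M'=2h-g\ge M/3$ evaluators. Put
$$\gamma=\frac g{2M'}+\sqrt{\frac{\log T}{M'}},\qquad\text{so that}\qquad \gamma^2=O\Big(\frac{\log T}{Q_k}\Big).$$
If $\gamma>1/4$, then $Q_k=O(\log T)$ and (12) suffices. Assume $\gamma\le1/4$.

Take two arms $1,2\in\mathcal U$. Under $\mathbb P_i$, each of the $M'$ evaluators independently chooses a type at the start. With probability $1/2+\gamma$ it follows $a^i$, and otherwise it follows $a^{3-i}$, with reliability $\rho$ in both cases.

By Hoeffding's inequality, at least $h=(M'+g)/2$ of them follow $a^i$, except with probability $T^{-2}$. The result is then an environment of the crowd with true matrix $a^i$. So the expected regret under $\mathbb P_i$ is at most $R+1$.

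Take $\mathbb Q=\mathbb P_1$. Then $\mathbb E_{\mathbb Q}N\le64(R+1)$. For $k=1$, this follows from the gaps of $\mathcal V$. For $k=2$, it follows by regarding the decoys as honest and the other $M'=f$ evaluators as attackers.

Given any transcript, the posterior log-odds of an evaluator's type under $\mathbb P_1$ and $\mathbb P_2$ differ by
$$2\log\frac{1+2\gamma}{1-2\gamma}\le12\gamma.$$
The posterior probabilities therefore differ by at most $3\gamma$. The conditional means of the next answer differ by at most $3\gamma\epsilon$, and they differ only on costly duels. By the chain rule,
$${\rm KL}(\mathbb P_1\|\mathbb P_2)\le18\gamma^2\epsilon^2\,\mathbb E_{\mathbb Q}N.$$

Apply Lemma 4 with $I=\{1,2\}$, $R'=R+1$ and $\Lambda=1/(18\gamma^2)$. Since $Q_k\le M\le T$, it gives $R+1=\tilde\Omega(Q_k^{1/3}T^{2/3})$. Finally, $R=\Omega(1)$ by (12), so the additive $1$ can be absorbed. ∎
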